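\documentclass[oribibl]{llncs}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath,bm}
\begin{document}

\title{Categoriser Valuation with a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The categoriser function ranks arguments by strength values that solve a system of non-linear equations. Pu, Luo, Zhang and Luo proved that, for every finite argumentation framework, this system has exactly one solution in the unit cube, and that fixed-point iteration reaches it from every point of the cube. The proofs known to us rely on interlacing subsequences, on a special metric with Banach's theorem, or on Brouwer's theorem followed by a two-step estimate. In this paper, we give a proof that needs none of these. An induction with a one-line step shows that the $k$-th image of the cube has diameter at most $(d/(d+1))^k$ in the maximum norm, where $d$ is the largest number of attackers of an argument. The images therefore shrink to a point, which gives existence, uniqueness, convergence and an error bound together.
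\end{abstract}

\section{Introduction}
Abstract argumentation \cite{dung} models a debate as a directed graph whose vertices are arguments and whose arcs are attacks. Its classical semantics select sets of arguments that can be accepted jointly. Ranking-based semantics \cite{amgoud13} instead order the arguments by acceptability, often by means of numerical strengths.

A standard source of such strengths is the categoriser function, which Besnard and Hunter \cite{besnard} introduced for trees of arguments. Cayrol and Lagasquie-Schiex \cite{cayrol} extended it to graphs with cycles, where the definition turns into a system of equations. The main theorem of Pu et al.\ \cite[Thm~2]{pu} states that, for a finite framework, this system has a unique solution in the unit cube and that iteration from any point of the cube converges to it. Weighted versions were treated in \cite{amgoud17,libman}.

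The same equations occur outside argumentation, and two proofs found there are more direct than that of \cite{pu}. Van Dorp, Berger and Carlon \cite{vandorp}, studying chemical equilibria in 2011, construct a metric in which the iteration contracts. Deniskin and Benzi \cite{deniskin}, studying network centrality in 2026, obtain a solution from Brouwer's theorem and then show that the relative error decreases over two steps. In each of these three proofs, an estimate on ratios comes with a separate construction that makes it usable.

In this paper, we show that no such construction is needed if the estimate is stated for \emph{all pairs} of vectors that can be reached in $k$ steps. The statement is then trivial for $k=0$, passes from $k$ to $k+1$ in one line, and yields the whole theorem. The theorem and the geometric rate are known; our contribution is the proof.

The paper is organized as follows. Section~2 fixes the notation. Section~3 contains the proof and its use for ranking. Section~4 relates it to the earlier proofs, and Section~5 concludes.

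\section{Preliminaries}

\subsection{Argumentation frameworks}
\begin{definition}[Argumentation framework]
An argumentation framework $\textit{AF}=\left<\mathcal{X},\mathcal{R}\right>$ consists of a finite set $\mathcal{X}=\{x_1,\dots,x_n\}$ of arguments and a relation $\mathcal{R}\subseteq\mathcal{X}\times\mathcal{X}$. We call $x_j$ an attacker of $x_i$ when $(x_j,x_i)\in\mathcal{R}$.
\end{definition}
Cycles and self-attacks are allowed. The \textbf{attack matrix} $\mathbf{D}$ has entry $1$ in position $(i,j)$ if $x_j$ attacks $x_i$, and entry $0$ otherwise. Its $i$-th row is written $\mathbf{D}_{i\ast}$. Inequalities between vectors are read componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf{0}$ and $\mathbf{1}$ are the vectors of zeros and of ones.

\subsection{Categoriser equations}
Define $\bm{F}=[f_1,\dots,f_n]^T$ by
\begin{equation}\label{Eqn_F}
  f_i(\bm{v})=\frac{1}{1+\mathbf{D}_{i\ast}\bm{v}},\qquad i=1,\dots,n.
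\end{equation}
This is a continuous map of $[0,1]^n$ into itself. The \textbf{categoriser equations} are $\bm{v}=\bm{F}(\bm{v})$, and $v_i$ is interpreted as the strength of $x_i$.

Let $d$ be the largest number of attackers of an argument, and put $q=d/(d+1)<1$, with $q^0=1$ also when $d=0$. For $\bm{u}\in[0,1]^n$ we have $0\leq\mathbf{D}_{i\ast}\bm{u}\leq d$, that is,
\begin{equation}\label{Eqn_q}
  0\leq\frac{\mathbf{D}_{i\ast}\bm{u}}{1+\mathbf{D}_{i\ast}\bm{u}}\leq q.
\end{equation}
Apart from the compactness of continuous images of the cube, we quote only Cantor's intersection theorem: a decreasing sequence of non-empty compact subsets of $\mathbb{R}^n$ has a non-empty intersection \cite[Corollary to Thm~2.36]{rudin}.

\section{Categoriser valuation with nested images}

\subsection{Existence, uniqueness and convergence}
The following statement contains Theorems~1 and~2 of \cite{pu}.

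\begin{theorem}[Existence and uniqueness of categoriser valuation]\label{Thrm_Main}
For every finite argumentation framework, the categoriser equations have exactly one solution $\bm{v}^\ast$ in $[0,1]^n$. For every $\bm{v}^{(0)}\in[0,1]^n$, the sequence $\bm{v}^{(k)}=\bm{F}(\bm{v}^{(k-1)})$ converges to $\bm{v}^\ast$, with $\|\bm{v}^{(k)}-\bm{v}^\ast\|\leq q^k$ for all $k\geq0$.
\end{theorem}
\begin{proof}
Let $S_0=[0,1]^n$ and $S_{k+1}=\bm{F}(S_k)$. We claim that
\begin{equation}\label{Eqn_Claim}
  \bm{u}-\bm{v}\leq q^k\bm{u}\qquad\mbox{for all }\bm{u},\bm{v}\in S_k.
\end{equation}
For $k=0$ this says $\bm{v}\geq\mathbf{0}$. If it holds for $k$, then for all $\bm{u},\bm{v}\in S_k$ and all $i$,
\begin{equation}\label{Eqn_Step}
  f_i(\bm{v})-f_i(\bm{u})
  =\frac{\mathbf{D}_{i\ast}(\bm{u}-\bm{v})}{1+\mathbf{D}_{i\ast}\bm{u}}\,f_i(\bm{v})
  \leq\frac{q^k\,\mathbf{D}_{i\ast}\bm{u}}{1+\mathbf{D}_{i\ast}\bm{u}}\,f_i(\bm{v})
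  \leq q^{k+1}f_i(\bm{v})
\end{equation}
by \eqref{Eqn_F}, \eqref{Eqn_Claim} and \eqref{Eqn_q} in turn. This is the claim for $k+1$.

Since $\bm{u}\leq\mathbf{1}$ in \eqref{Eqn_Claim}, the set $S_k$ has diameter at most $q^k$. As $\bm{F}$ is a continuous self-map of the cube, the sets $S_k$ are non-empty, compact and decreasing, so they have exactly one common point $\bm{v}^\ast$. The point $\bm{F}(\bm{v}^\ast)$ lies in every $S_k$, and so does any fixed point of $\bm{F}$; hence $\bm{v}^\ast$ is the unique fixed point. Finally, $\bm{v}^{(k)}$ and $\bm{v}^\ast$ both lie in $S_k$.
\qed
\end{proof}

The ingredients of this proof have a history. Comparing positive vectors through their ratios is classical \cite{thompson}, and so is locating a fixed point in nested compact sets. A one-sided ratio is tracked in \cite{pu} for consecutive terms of one particular sequence, and calculations close to \eqref{Eqn_Step} appear in \cite[Eq.~(12)]{vandorp} and \cite[Eqs.~(7)--(9)]{deniskin}. What we have not found in earlier work is the use of \eqref{Eqn_Claim}, on the whole image of the cube, as the only induction hypothesis.

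\begin{example}
Take two arguments, each attacking itself and the other, so that $q=2/3$. The map $\bm{F}$ is not a contraction for $\|\cdot\|$: it sends $\mathbf{0}$ and $\frac14\mathbf{1}$ to $\mathbf{1}$ and $\frac23\mathbf{1}$. The sets $S_1$, $S_2$ and $S_3$ consist of the vectors $t\mathbf{1}$ with $t$ in $[\frac13,1]$, $[\frac13,\frac35]$ and $[\frac5{11},\frac35]$, respectively. The largest values of $(u_i-v_i)/u_i$ on them are $\frac23$, $\frac49$ and $\frac8{33}$, while \eqref{Eqn_Claim} gives the bounds $\frac23$, $\frac49$ and $\frac8{27}$.
\end{example}

\subsection{Computing the ranking}
The categoriser-based ranking of \cite{pu} declares $x_i$ at least as acceptable as $x_j$ when $v^\ast_i\geq v^\ast_j$. By Theorem~\ref{Thrm_Main} it is well defined. Since $q^k\leq e^{-k/(d+1)}$, any $k\geq(d+1)\ln(1/\epsilon)$ iterations determine all strengths to within a tolerance $\epsilon\in(0,1)$. Moreover, as soon as $v^{(k)}_i-v^{(k)}_j>2q^k$, it is certain that $x_i$ ranks strictly above $x_j$.

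\section{Relating with earlier proofs}
We now list what each earlier proof has to establish and explain why the step is absent from ours.

\paragraph{Interlacing subsequences.}
Pu et al.\ \cite{pu} show that the even and odd iterates of $\mathbf{0}$ form interlacing monotone sequences. They close the gap between the two by a scaling inequality with two auxiliary constants, identify the common limit as a fixed point, and then trap every other orbit between the two sequences. Libman, Oren and Yun \cite{libman} generalize this approach. In our proof, $S_k$ contains the $k$-th term of every orbit from the outset, so there is nothing to interlace or to trap.

\paragraph{A special metric.}
Van Dorp et al.\ \cite[Sect.~II]{vandorp} treat $c_i=\overline{c}_i/(1+\sum_jK_{ij}c_j)$ with $K_{ij}\geq0$, which includes the categoriser equations. They pass to an invariant box bounded away from zero and introduce the distance $\max_i|c_i-c'_i|/(c_i+c'_i)$. They then verify the triangle inequality by cases, prove a contraction estimate and apply Banach's theorem. Working in logarithmic coordinates, as in \cite{bayati} for a related recursion, makes the triangle inequality automatic. It still calls for a domain that avoids zero, a Lipschitz estimate for the transformed map and the contraction principle. Inequality \eqref{Eqn_Claim} is linear in $\bm{u}$ and $\bm{v}$, holds on the entire closed cube when $k=0$, and bounds the ordinary diameter directly.

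\paragraph{Error relative to a known solution.}
Deniskin and Benzi \cite[Sect.~3]{deniskin} iterate $y_i\mapsto\delta+\sum_jA_{ij}/y_j$. For $\delta=1$ and $A=\mathbf{D}$, this is $\bm{F}$ in the variables $v_i=1/y_i$. They find an invariant box and apply Brouwer's theorem, because their error is measured against a fixed point that must already be available. One step replaces the denominator of this relative error by the current iterate, so a second estimate is needed to restore it. Uniqueness is deduced afterwards. The same exchange of roles is visible in \eqref{Eqn_Step}, where the pair $(\bm{u},\bm{v})$ becomes $(\bm{F}(\bm{v}),\bm{F}(\bm{u}))$. It is harmless there, since \eqref{Eqn_Claim} ranges over all ordered pairs, and no solution is needed in advance. Our rate $q$ equals their global rate; they also give a finer asymptotic rate, which we do not reprove.

\medskip
The papers \cite{libman,vandorp,deniskin} allow weights. The saving above does not come from leaving weights out, as the next proposition shows.

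\begin{proposition}[Weighted valuations]\label{Prop_Weighted}
Let $\bm{w}\in[0,1]^n$, let $d\geq0$ be real and put $q=d/(d+1)$. Let $h_1,\dots,h_n:[0,1]^n\to[0,d]$ be continuous functions such that $t\,h_i(\bm{u})\leq h_i(\bm{v})$ whenever $t\in[0,1]$ and $t\bm{u}\leq\bm{v}$. Then the conclusions of Theorem~\ref{Thrm_Main} hold for the map with coordinates $f_i(\bm{v})=w_i/(1+h_i(\bm{v}))$.
\end{proposition}
\begin{proof}
This is again a continuous self-map of the cube. Inequality \eqref{Eqn_Claim} reads $(1-q^k)\bm{u}\leq\bm{v}$, so it implies $h_i(\bm{u})-h_i(\bm{v})\leq q^kh_i(\bm{u})$. Hence \eqref{Eqn_Step} becomes
\begin{equation*}
  f_i(\bm{v})-f_i(\bm{u})=\frac{h_i(\bm{u})-h_i(\bm{v})}{1+h_i(\bm{u})}\,f_i(\bm{v})\leq q^{k+1}f_i(\bm{v}),
\end{equation*}
and the rest of the proof is unchanged.
\qed
\end{proof}

\begin{remark}
Linear forms with non-negative coefficients and maxima of coordinates satisfy the hypothesis for a suitable $d$. The proposition thus covers the weighted h-categoriser and max-based semantics of \cite{amgoud17}. It also covers the equations of \cite{vandorp} and \cite{deniskin}, after the substitutions $v_i=c_i/\overline{c}_i$ and $v_i=\delta/y_i$. The family of \cite{libman} is defined without a continuity assumption, and the proposition applies to its continuous members.
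\end{remark}

\section{Conclusion}
We have reproved the existence and uniqueness of the categoriser valuation of a finite framework, and the convergence of its iteration from every point of the unit cube, by one induction on the images of the cube. The induction also gives the error bound $(d/(d+1))^k$, and it carries over to the weighted valuations of Proposition~\ref{Prop_Weighted}. The properties of the resulting ranking studied in \cite{pu} can therefore rest on this shorter proof.

\end{document}
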